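# Convergence of MimiC under Client Dropouts: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** MimiC, due to Sun, Mao and Zhang, is a federated learning algorithm that compensates for client dropouts by adding a stored correction to each received update. Their main theorem bounds its average squared gradient norm when no client is absent for too long. We show that this theorem is false as stated, so it has no proof at full strength. In an example with two clients, every learning-rate sequence it permits keeps the gradient away from zero. We then prove the convergence that the theorem was meant to establish, for the same algorithm and under the same assumptions on the clients and losses. Only the learning rates change: the server credits each returning client with the iterations it missed. The proof is short and self-contained. One elementary lemma on averaging, applied forward and backward in time, reduces MimiC to perturbed stochastic gradient descent. The resulting rate is $\mathcal O(1/\sqrt T)$, with no bound on data heterogeneity.

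**Index Terms.** Federated learning (FL), client dropout, convergence analysis, counterexample, learning rate.

## 1 Introduction

In federated learning (FL), a server trains a model from updates that clients compute on private data [2]. Mobile clients often miss training iterations, and the server cannot decide which ones do. When the clients hold different data, averaging the updates that arrive favors those who are present most often.

Sun, Mao and Zhang [1] designed MimiC to remove this bias. The server records how each client's update differed from the global update at its last appearance, and adds this difference to the client's next update. The main result of [1], its Theorem 2, bounds the average squared gradient norm under smoothness, bounded variance and bounded absence. Corollary 1 of [1] deduces convergence to stationarity.

Our aim is a simpler proof of this guarantee. For the printed statement this is impossible, because the statement is false. We establish the following instead.

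- We refute Theorem 2 and Corollary 1 of [1] and locate the error. Changing constants cannot restore convergence, since in our example *all* the permitted learning rates fail.
- We give a learning-rate rule that the server can compute online. With it, MimiC converges under Assumptions 1–3 of [1], for any number of local steps. This recovers the conclusion of Corollary 1 of [1].
- We prove the corrected theorem from one identity and the usual descent inequality. The argument avoids the recursion for the gradient estimation error in [1], its nested sums over delays, and its auxiliary parameters.

**Organizations.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the counterexample. Section 5 introduces the new learning rates, and Section 6 proves convergence. Section 7 concludes.

## 2 Related Works

Two lines of research bear on this paper. No result from either is needed in our proofs.

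**FL with uncontrolled participation.** SCAFFOLD [3] uses correction variables under uniform client sampling. MIFA [4] and FedSUM [5] handle arbitrary participation by reusing the latest update of every client. FedSUM needs no heterogeneity bound, and its rate has better dependence on the delay and the number of clients than ours. FedAU [6] weights clients by their estimated participation intervals.

The closest work to our repair is FedAWE [7], which multiplies each client's update by the time since that client was last active. Our learning rates rest on the same idea. The analysis in [7] also uses the averaging operator below and an auxiliary sequence built from exact gradients. All these works concern other algorithms. We know of no convergence argument for MimiC besides that of [1].

**Tools for the analysis.** Studying a virtual sequence near the true iterates is the perturbed iterate method [8]. Our backward construction of that sequence is an analogue of the Poisson equation in stochastic approximation [9]. Lemma 1 is a quantitative relative of Meshulam's theorem that repeated projections onto finitely many affine subspaces have bounded orbits [10]. Its proof uses an invariant on subset sums, a device familiar from the carpool problem [11]. The passage from random to bounded absence follows [4] and [1].

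## 3 System Model and Problem Setup

The clients $\mathcal N=\{1,\dots,N\}$ minimize $f=\frac1N\sum_i f_i$ over $\mathbb R^M$. We fix the initial model $\mathbf w_0$ and write $\Delta=f(\mathbf w_0)-\inf f<\infty$. The set of active clients in iteration $t$ is $\mathcal S_t$. As in [1], these sets are treated as given, independently of the mini-batches, and $\mathcal S_0=\mathcal N$.

Starting from $\mathbf w^i_{t,0}=\mathbf w_t$, client $i$ takes $K$ local steps with independent mini-batches and forms its update:
$$
\mathbf w^i_{t,k+1}=\mathbf w^i_{t,k}-\eta_L\nabla F_i(\mathbf w^i_{t,k};\xi^i_{t,k}),\qquad
\mathbf g^i_t=\frac1K\sum_{k=0}^{K-1}\nabla F_i(\mathbf w^i_{t,k};\xi^i_{t,k}).
$$
For the analysis we define $\mathbf g^i_t$ for inactive clients too. The algorithm never uses those values.

Let $\mathbf c^i_t$ be the correction stored at the start of iteration $t$, with $\mathbf c^i_0=\mathbf 0$. MimiC computes
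$$
\mathbf v_t=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}(\mathbf g^i_t+\mathbf c^i_t),\qquad
\mathbf w_{t+1}=\mathbf w_t-\eta_t\mathbf v_t, \tag{1}
$$
$$
\mathbf c^i_{t+1}=\begin{cases}\mathbf v_t-\mathbf g^i_t,& i\in\mathcal S_t,\\ \mathbf c^i_t,& i\notin\mathcal S_t.\end{cases} \tag{2}
$$
If $\mathcal S_t$ is empty, we put $\mathbf v_t=\mathbf 0$. For $t\ge1$, let $t-\tau(t,i)$ be the last iteration before $t$ in which client $i$ was active, and set $\tau(0,i)=1$. The following are Assumptions 1–3 of [1].

**Assumption 1** (Bounded absence). $\tau(t,i)\le\tau_{\max}$ for all $i$ and $t\le T$, where $\tau_{\max}$ is a positive integer.

**Assumption 2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Gradient noise). For all $i$ and $\mathbf w$, we have $\mathbb E\,\nabla F_i(\mathbf w;\xi)=\nabla f_i(\mathbf w)$ and $\mathbb E\|\nabla F_i(\mathbf w;\xi)-\nabla f_i(\mathbf w)\|^2\le\sigma^2$.

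## 4 Analysis of MimiC with the Original Learning Rates

Let $\nu>0$ be a small constant, and put
$$
\Xi_T=\sum_{t<T}\eta_t,\qquad
\varphi_K=\left(\frac{(2+2\eta_L^2L^2)^K-1}{K(2\eta_L^2L^2+1)}+1\right)L^2 .
$$
Theorem 2 of [1] asserts that Assumptions 1–3 and the conditions
$$
\rho_t\triangleq\frac{\eta_t|\mathcal S_{t+1}|}{\eta_{t+1}|\mathcal S_t|}>1,\qquad
\frac1{\eta_t}\left(\frac1{2\eta_t}-\frac L2\right)\ge\frac{(\rho_t-\nu)\varphi_K\tau_{\max}N}{2\nu|\mathcal S_t|} \tag{3}
$$
imply
$$
\begin{aligned}
\frac1{\Xi_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(\mathbf w_t)\|^2\le\frac{2\Delta}{\Xi_T}
+\frac2{\Xi_T}\sum_{t<T}\frac{\sigma^2}{|\mathcal S_t|K}
\left[\frac{\eta_t^2L}2+\frac{\rho_t(\rho_t-\nu)\eta_t\varphi_K\tau_{\max}^2}{\nu(\rho_t-1-\nu)}\frac{\eta_{t+1}^2}{|\mathcal S_{t+1}|}\right].
\end{aligned} \tag{4}
$$
The obstacle is that a client who is active alone never changes its correction.

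**Theorem 1.** *There is an instance with $N=2$, $K=1$ and $\tau_{\max}=3$ that satisfies Assumptions 1–3 and has the following properties.*

*(a) All positive learning rates that satisfy (3) for some $\nu\in(0,1)$ give $\|\nabla f(\mathbf w_t)\|^2\ge1/256$ for every $t$.*

*(b) For some such rates, which also satisfy $\rho_t-1-\nu>0$, inequality (4) fails for suitable $T$ and $\sigma>0$.*

*Proof.* On $\mathbb R$, take $f_1(w)=w^2/2$, $f_2(w)=0$ and $w_0=1$. Then $L=1$, $f'(w)=w/2$, $\Delta=1/4$ and $\varphi_1=2$. Use exact gradients, so that Assumption 3 holds for every $\sigma>0$. After $\mathcal S_0=\{1,2\}$, repeat the pattern $\{1\},\{1\},\{2\}$.

Iteration $0$ produces the corrections $c^1=-\frac12$ and $c^2=\frac12$. By (1) and (2), they never change again. Thus, for $t\ge1$,
$$
w_{t+1}-\tfrac12=(1-\eta_t)\left(w_t-\tfrac12\right)\ \text{ if }\mathcal S_t=\{1\},\qquad
w_{t+1}=w_t-\tfrac{\eta_t}2\ \text{ if }\mathcal S_t=\{2\}.
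$$

(a) The second condition in (3) forces $\eta_0<1$, so $w_1>\frac12$. The first then forces $\frac12>\eta_1>\eta_2>\cdots$.

Suppose that a period starts with $w\ge\frac18$, and let $\eta$ be the last and smallest of its three rates. The two steps of client 1 preserve $w\ge\frac18$ and end with
$$
w\ge\tfrac12-\tfrac38(1-\eta)^2\ge\tfrac12-\tfrac38\left(1-\tfrac32\eta\right)\ge\tfrac18+\tfrac\eta2 .
$$
The step of client 2 therefore leaves $w\ge\frac18$. By induction, $f'(w_t)\ge\frac1{16}$ for all $t$.

(b) Take $\nu=10^{-8}$ and $\eta_t=10^{-5}|\mathcal S_t|(1+2\nu)^{-t}$, so that $\rho_t=1+2\nu$. In the second condition of (3), the left side exceeds $10^9$ and the right side is below $7\cdot10^8$. Hence (3) holds.

Since $\sum_{t\ge0}\eta_t>500$, we can fix $T$ with $\Xi_T\ge256$. The right side of (4) is then at most $\frac1{512}+C\sigma^2$, where $C$ is finite and independent of $\sigma$. By (a), the left side is at least $\frac1{256}$. So (4) fails for small $\sigma$. ∎

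**Remark 1 (The error).** In Appendix D of [1], the past update norms carry the factor $\frac{\rho_t(\rho_t-\nu)}{\nu(\rho_t-1-\nu)}$. The condition used to cancel them has $\frac{\rho_t(\rho_t-\nu)}{2\nu}$ instead. The quantity $\rho_t-1-\nu$, which equals $10^{-8}$ above, has been replaced by $2$.

**Remark 2 (Consequence for convergence).** For small $c$, the rates $\eta_t=c|\mathcal S_t|/(t+\beta)$ proposed in [1] satisfy (3), $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Part (a) thus refutes Corollary 1 of [1]. If one also demands $\rho_t>1+\nu$ for all $t$ and a fixed $\nu$, the rates are summable and that corollary is vacuous.

**Remark 3 (Local steps).** Inequality (4) can fail even without dropouts. Take $K=2$, exact gradients, $f_1=\frac12(w-1)^2$ and $f_2=\frac14(w+2)^2$. Start at the minimizer $w_0=0$, so that $\Delta=0$. Then $v_0=\eta_L/8\ne0$. For $T=2$ the left side of (4) is positive, while the right side tends to zero with $\sigma$. A correct bound must therefore include a term for the local drift.

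## 5 Proposed Learning Rates

In Theorem 1, client 1 receives about twice the total learning rate of client 2. We remove this imbalance. Choose positive *base rates* with
$$
\gamma_{t+1}\le\gamma_t\le2\gamma_{t+\tau_{\max}}\quad\text{for all }t\ge0 . \tag{5}
$$
Constant rates qualify, and so does $\gamma_t=c/(t+\tau_{\max})$. Define
$$
\theta^i_t=\sum_{t-\tau(t,i)<s<t}\gamma_s,\qquad
\eta_t=\frac1N\sum_{i\in\mathcal S_t}(\gamma_t+\theta^i_t). \tag{6}
$$
The *credit* $\theta^i_t$ is the total base rate that client $i$ has missed since it was last active. Without the credits, (6) would have the form $\eta_t\propto\gamma_t|\mathcal S_t|$ used in [1]. Assumption 1 and (5) give
$$
0\le\theta^i_t\le2(\tau_{\max}-1)\gamma_t,\qquad \eta_t\le2\tau_{\max}\gamma_t . \tag{7}
$$

**Comparison with FedAWE [7].** FedAWE rescales each client's update separately. Its analysis assumes independent availability, which supplies a spectral gap, and bounded gradient dissimilarity. Rule (6) changes only the scalar $\eta_t$, and we need neither assumption.

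**Practical implementation.** The server keeps one number per client. It resets this number to zero when the client is active and adds $\gamma_t$ otherwise. The clients do no extra work.

## 6 Convergence of MimiC

Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$, and let $\mathcal F_t$ be generated by the mini-batches before iteration $t$. By Assumptions 2 and 3 and induction, all iterates and updates are square integrable. Set
$$
\Lambda=4N\tau_{\max},\qquad \lambda=\eta_LL(K-1),\qquad \varepsilon_t=\Lambda^2L\gamma_t+\Lambda\lambda,
$$
$$
B_t=\sigma+\max_{s\le t,\ i\in\mathcal N}\|\nabla f_i(\mathbf w_s)\|_{\mathbb E}.
$$
We omit the client index to denote an $N$-tuple. Let $P_{\mathcal S}$ replace the entries of a tuple indexed by $\mathcal S$ with their average and leave the others unchanged. With $P_t=P_{\mathcal S_t}$, equation (2) becomes
$$
\mathbf c_{t+1}=P_t(\mathbf c_t+\mathbf g_t)-\mathbf g_t . \tag{8}
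$$
The first lemma shows that such a recursion stays bounded, whatever the sets are.

**Lemma 1.** *Consider $N$-tuples with entries in a normed space. Starting from $z=0$, apply finitely many steps $z\mapsto P_{\mathcal S}(z+u)-u$. The set $\mathcal S$ and the tuple $u$ may change at each step, subject to $\max_i\|u^i\|\le b$. Then $\sum_iz^i=0$ and $\max_i\|z^i\|\le(N-1)b$.*

*Proof.* Write $z(A)=\sum_{i\in A}z^i$ and $\phi(n)=n(N-n)$. We show that each step preserves the property
$$
\|z(A)\|\le b\,\phi(|A|)\quad\text{for all }A\subseteq\mathcal N .
$$
The cases $A=\mathcal N$ and $A=\{i\}$ then give the lemma.

A step with $m=|\mathcal S|\le1$ changes nothing, so let $m\ge2$. Put $C=A\setminus\mathcal S$, $j=|A\cap\mathcal S|$ and $q=j/m$. The new value of $z(A)$ is
$$
(1-q)\,z(C)+q\,z(C\cup\mathcal S)+q\,u(\mathcal S\setminus A)-(1-q)\,u(A\cap\mathcal S).
$$
The first two terms together have norm at most
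$$
b\big((1-q)\phi(|C|)+q\,\phi(|C|+m)\big)=b\big(\phi(|A|)-j(m-j)\big).
$$
The last two together have norm at most $2bj(m-j)/m\le bj(m-j)$. ∎

Next comes the standard estimate for local training.

**Lemma 2.** *If $\lambda\le\frac12$, then $\|\mathbf g^i_t\|_{\mathbb E}\le2B_t$ and*
$$
\mathbf g^i_t=\nabla f_i(\mathbf w_t)+\mathbf e^i_t+\mathbf d^i_t,\qquad
\|\mathbf e^i_t\|_{\mathbb E}^2\le\sigma^2/K,\qquad \|\mathbf d^i_t\|_{\mathbb E}\le\lambda B_t .
$$
*Given $\mathcal F_t$, the vectors $\mathbf e^1_t,\dots,\mathbf e^N_t$ are independent and have mean zero.*

*Proof.* Let $k\le K-1$, and suppose that the first $k$ stochastic gradients have $\|\cdot\|_{\mathbb E}$-norm at most $2B_t$. Then
$$
\|\nabla f_i(\mathbf w^i_{t,k})-\nabla f_i(\mathbf w_t)\|_{\mathbb E}\le2k\eta_LLB_t\le B_t .
$$
The next stochastic gradient thus has norm at most $\sigma+\|\nabla f_i(\mathbf w_t)\|_{\mathbb E}+B_t\le2B_t$. By induction, both bounds hold for every $k\le K-1$.

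Let $\mathbf d^i_t$ be the average over $k$ of the displayed differences. Its bound follows because $2k$ has average $K-1$. The remainder $\mathbf e^i_t$ is the average of $K$ sampling errors, which are martingale differences with second moments at most $\sigma^2$. Given $\mathcal F_t$, it depends only on the mini-batches of client $i$. ∎

We now show that MimiC stays close to a perturbed run of stochastic gradient descent on $f$.

**Lemma 3.** *Under Assumptions 1–3, (5), (6) and $\lambda\le\frac12$, there are $\mathcal F_t$-measurable points $\mathbf x_t$ with $\mathbf x_0=\mathbf w_0$ such that, for $t<T$,*
$$
\mathbf x_{t+1}=\mathbf x_t-\gamma_t\big(\nabla f(\mathbf w_t)+\mathbf n_t+\mathbf r_t\big). \tag{9}
$$
*Here $\mathbf n_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\mathbf n_t\mid\mathcal F_t]=\mathbf 0$, and*
$$
\|\mathbf n_t\|_{\mathbb E}^2\le\frac{\Lambda^2\sigma^2}{NK},\qquad
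\|\mathbf r_t\|_{\mathbb E}\le\varepsilon_tB_t,\qquad
L\|\mathbf x_t-\mathbf w_t\|_{\mathbb E}\le\frac{\varepsilon_tB_t}4 .
$$

*Proof.* Define deterministic tuples $a_t\in\mathbb R^N$ backward in time by
$$
a_T=\theta_T,\qquad a_t=P_t(a_{t+1}-\theta_{t+1}+\theta_t).
$$
Then $z_t=a_t-\theta_t$ satisfies $z_T=0$ and $z_t=P_t(z_{t+1}+\theta_t)-\theta_t$. Apply Lemma 1 to this recursion, using (7). Apply it also to (8), using Lemma 2 and the norm $\|\cdot\|_{\mathbb E}$. We obtain
$$
|a^i_t|\le2N(\tau_{\max}-1)\gamma_t\le\tfrac12\Lambda\gamma_t,\qquad
\|\mathbf c^i_t\|_{\mathbb E}\le2(N-1)B_t,\qquad \sum_i\mathbf c^i_t=\mathbf 0 . \tag{10}
$$
The entries of $a_0=z_0$ sum to zero by Lemma 1, and they are equal because $\mathcal S_0=\mathcal N$. Hence $a_0=0$.

Write $[a,\mathbf y]=\frac1N\sum_ia^i\mathbf y^i$, and note that $[a,P_t\mathbf y]=[P_ta,\mathbf y]$. The tuple $\gamma_t\mathbf 1+\theta_t-\theta_{t+1}$ vanishes outside $\mathcal S_t$ and has mean $\eta_t$. On $\mathcal S_t$, every entry of $\mathbf c_{t+1}+\mathbf g_t=P_t(\mathbf c_t+\mathbf g_t)$ equals $\mathbf v_t$. Therefore
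$$
\begin{aligned}
\eta_t\mathbf v_t+[a_{t+1},\mathbf c_{t+1}+\mathbf g_t]
&=[\gamma_t\mathbf 1+\theta_t-\theta_{t+1}+a_{t+1},\,P_t(\mathbf c_t+\mathbf g_t)]\\
&=[\gamma_t\mathbf 1+a_t,\,\mathbf c_t+\mathbf g_t].
\end{aligned} \tag{11}
$$
Put $\mathbf h^i_t=\nabla f_i(\mathbf w_t)$, $\mu_t=\gamma_t\mathbf 1+a_t-a_{t+1}$ and
$$
\mathbf x_t=\mathbf w_t-[a_t,\mathbf c_t+\mathbf h_t].
$$
Since $[\mathbf 1,\mathbf c_t]=\mathbf 0$ and $\mathbf g_t=\mathbf h_t+\mathbf e_t+\mathbf d_t$, identity (11) gives
$$
\mathbf x_t-\mathbf x_{t+1}=\gamma_t\nabla f(\mathbf w_t)
+\underbrace{[\mu_t,\mathbf e_t]}_{\gamma_t\mathbf n_t}
+\underbrace{[\mu_t,\mathbf d_t]+[a_{t+1},\mathbf h_{t+1}-\mathbf h_t]}_{\gamma_t\mathbf r_t}.
$$

It remains to bound these terms. By (10), $|\mu^i_t|\le\Lambda\gamma_t$, so Lemma 2 gives the claims about $\mathbf n_t$. Also by (10) and Lemma 2, both $\mathbf v_t$ and $\mathbf c^i_t+\mathbf h^i_t$ have norm at most $2NB_t$. Hence
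$$
\|\mathbf h^i_{t+1}-\mathbf h^i_t\|_{\mathbb E}\le2NL\eta_tB_t\le\Lambda L\gamma_tB_t,\qquad
\|\mathbf x_t-\mathbf w_t\|_{\mathbb E}\le N\Lambda\gamma_tB_t\le\tfrac14\Lambda^2\gamma_tB_t .
$$
The first estimate gives $\|\mathbf r_t\|_{\mathbb E}\le(\Lambda\lambda+\frac12\Lambda^2L\gamma_t)B_t\le\varepsilon_tB_t$. The second gives the last claim. ∎

The following theorem replaces Theorem 2 of [1].

**Theorem 2.** *Let Assumptions 1–3 hold, and let the global learning rates be given by (5) and (6). If*
$$
\varepsilon_0\le1\qquad\text{and}\qquad L\sum_{t<T}\gamma_t\varepsilon_t\le\frac1{16}, \tag{12}
$$
*then*
$$
\sum_{t<T}\gamma_t\,\mathbb E\|\nabla f(\mathbf w_t)\|^2
\le3\Delta+\frac{4L\Lambda^2\sigma^2}{NK}\sum_{t<T}\gamma_t^2+110\,B_0^2\sum_{t<T}\gamma_t\varepsilon_t^2, \tag{13}
$$
*where $B_0=\sigma+\max_i\|\nabla f_i(\mathbf w_0)\|$.*

*Proof.* Since $\Lambda\ge4$, condition (12) gives $\lambda\le\frac14$ and $L\gamma_t\le\frac1{16}$. In particular, Lemma 3 applies. Write
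$$
G_t=\|\nabla f(\mathbf w_t)\|_{\mathbb E},\quad R_t=\varepsilon_tB_t,\quad
U=\sum_{t<T}\gamma_tG_t^2,\quad V=\frac{L\Lambda^2\sigma^2}{NK}\sum_{t<T}\gamma_t^2,\quad \Gamma_t=\sum_{s<t}\gamma_s .
$$

*Descent.* We have $\mathbb E\langle\nabla f(\mathbf x_t),\mathbf n_t\rangle=0$. Both $\mathbf r_t$ and $\nabla f(\mathbf x_t)-\nabla f(\mathbf w_t)$ have norm at most $R_t$. Smoothness and (9) therefore yield
$$
\mathbb Ef(\mathbf x_{t+1})-\mathbb Ef(\mathbf x_t)
\le-\gamma_t(G_t^2-2G_tR_t-R_t^2)+\tfrac32L\gamma_t^2\big(G_t^2+R_t^2+\|\mathbf n_t\|_{\mathbb E}^2\big).
$$
Use $2G_tR_t\le\frac14G_t^2+4R_t^2$ and $\frac32L\gamma_t\le\frac14$, and sum over $t$. This gives
$$
U\le2\Delta+3V+11\sum_{t<T}\gamma_t\varepsilon_t^2B_t^2 . \tag{14}
$$

*Growth of the local gradients.* Let $s\le t<T$. Sum (9) up to time $s$, using Cauchy–Schwarz for the gradients and orthogonality for the noise. By Lemma 3 and (12),
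$$
L\|\mathbf w_s-\mathbf w_0\|_{\mathbb E}\le\frac{B_t}4+L\sqrt{\Gamma_tU}+\frac\sigma4+\frac{B_t}{16}.
$$
The four terms account for $\mathbf w_s-\mathbf x_s$, the gradients, the noise and the remainders, in that order. The third uses $\Lambda^2L^2\sum_{t<T}\gamma_t^2\le\frac1{16}$, which follows from (12).

By smoothness, $B_t\le B_0+L\max_{s\le t}\|\mathbf w_s-\mathbf w_0\|_{\mathbb E}$. As $\sigma\le B_0$, we get $\frac{11}{16}B_t\le\frac54B_0+L\sqrt{\Gamma_tU}$, and so
$$
B_t^2\le8B_0^2+\tfrac92L^2\Gamma_tU . \tag{15}
$$

Since $\varepsilon_t$ is nonincreasing, (12) gives $L\varepsilon_t\Gamma_t\le\frac1{16}$. A second use of (12) gives $L^2\sum_{t<T}\gamma_t\varepsilon_t^2\Gamma_t\le\frac1{256}$. Substituting (15) into (14), we find
$$
U\le2\Delta+3V+88B_0^2\sum_{t<T}\gamma_t\varepsilon_t^2+\frac U5 .
$$
Since $U$ is finite, (13) follows. ∎

**Remark 4.** The first two terms of (13) play the roles of the initial error and the sampling error in (4). Their constants are larger. The third term includes the local drift required by Remark 3. Data heterogeneity enters only through the gradients at $\mathbf w_0$.

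Part (a) below is the conclusion of Corollary 1 of [1], for the rates (6). Part (b) gives an explicit rate. Both are proved in Appendix A.

**Corollary 1.** *Let Assumptions 1–3, (5) and (6) hold.*

*(a) Suppose that $\sum_{t\ge0}\gamma_t=\infty$, $\Lambda^2L^2\sum_{t\ge0}\gamma_t^2\le\frac1{32}$ and $\Lambda^2L\gamma_0\le\frac12$. For example, take $\gamma_t=c/(t+\tau_{\max})$ with small $c>0$. Let $\eta_L=\mathcal O(1/(L\sqrt T))$. Then $\sum\eta_t=\infty$, $\sum\eta_t^2<\infty$ and*
$$
\frac1{\Xi_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(\mathbf w_t)\|^2=\mathcal O(1/\Xi_T)\to0\qquad(T\to\infty).
$$

*(b) If $T\ge\Lambda^2$, $\gamma_t\equiv1/(6\Lambda L\sqrt T)$ and $\lambda\le1/(6\sqrt T)$, then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf w_t)\|^2
\le\frac{\Lambda}{\sqrt T}\left(18L\Delta+\frac{\sigma^2}{NK}\right)+\frac{13\Lambda^2B_0^2}T . \tag{16}
$$

Random dropouts reduce to this case when the active probabilities have a uniform lower bound. The proof is in Appendix B.

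**Corollary 2.** *Let Assumptions 2 and 3 hold. Suppose that the active sets are random and independent of the mini-batches, with $\mathcal S_0=\mathcal N$. Suppose also that, given the earlier sets, each client is active with probability at least $p>0$. For $\delta\in(0,1)$, put $\tau_{\max}=\lceil p^{-1}\log(NT/\delta)\rceil$. If $T\ge\Lambda^2$ and the rates are those of Corollary 1(b), then (16) holds with probability at least $1-\delta$ over the active sets, the expectation being over the mini-batches.*

## 7 Conclusions

The main convergence theorem for MimiC is false as printed, and its learning-rate conditions can rule out convergence altogether. The algorithm does converge under the original assumptions once the server credits clients for the iterations they miss. The proof is short because the corrections and the weights that cancel them obey the same averaging recursion, in opposite directions of time. We have not optimized the dependence on $N$ and $\tau_{\max}$, and we leave open whether MimiC can match the linear speedup of [5].

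## Appendix A: Proof of Corollary 1

(a) The base rates are square summable, so Cauchy–Schwarz applied to their tail gives $\Gamma_T=o(\sqrt T)$. Thus $\lambda\to0$ and $\lambda\Gamma_T\to0$, and (12) holds for all large $T$. Under (12), the right side of (13) is at most $3\Delta+(4\sigma^2+110B_0^2)/(16L)$. By (7), the sum $\sum_{t<T}\eta_t\mathbb E\|\nabla f(\mathbf w_t)\|^2$ is therefore bounded in $T$, and $\sum\eta_t^2<\infty$.

Finally, $\eta_t$ is the mean of $\gamma_t\mathbf 1+\theta_t-\theta_{t+1}$. Summing over $t$ gives
$$
\Xi_T=\Gamma_T-\frac1N\sum_i\theta^i_T\ge\Gamma_T-2\tau_{\max}\gamma_0\to\infty .
$$

(b) Here $\varepsilon_t\le\Lambda/(3\sqrt T)\le\frac13$ and $L\sum_{t<T}\gamma_t\varepsilon_t\le\frac1{18}$, so (12) holds. Dividing (13) by $\Gamma_T=\sqrt T/(6\Lambda L)$ gives (16). ∎

## Appendix B: Proof of Corollary 2

The event $\tau(t,i)>\tau_{\max}$ requires client $i$ to miss the $\tau_{\max}$ iterations preceding $t$. Its probability is at most $(1-p)^{\tau_{\max}}\le\delta/(NT)$. By a union bound over $i\in\mathcal N$ and $1\le t\le T$, Assumption 1 holds with probability at least $1-\delta$. Conditioning on the active sets does not change the law of the mini-batches, so Corollary 1(b) applies on this event. ∎
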